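\documentclass[12pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{When Are Inner Products Cheaper Than the Data?\\ A Sharp Threshold for Random Quantized Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private inner product retrieval rests on the premise that the inner products of a data set cost less to download than the data. We determine when this is true for random quantized data. Consider $K$ files of length $L$ whose entries are drawn independently from a fixed, finitely supported distribution on the integers with entropy $h>0$, and compute inner products over the integers. We prove that, as $K\to\infty$, the Gram matrix has entropy $(1+o(1))\min\{KLh,\frac14K^2\log_2L\}$, uniformly in $L\ge2$. This gives a sharp threshold at $L^*=K\log_2K/(4h)$. Below it, the inner products carry all but a vanishing fraction of the entropy of the data. Above it, they carry a vanishing fraction of the entropy of any given column of the data matrix.

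For uniform $\pm1$ entries, we prove that $L^*$ is also the threshold for exact reconstruction. With high probability, the Gram matrix determines the data up to the order and signs of the columns if $L\le(1-\epsilon)L^*$, and does not if $L\ge(1+\epsilon)L^*$. Uniqueness arguments based on the column space need $L<K$. For private retrieval with $K,L\to\infty$, we obtain the optimal download to first order when there is one server or the demand is large enough, and a converse in the remaining cases. The results are information-theoretic and give no efficient reconstruction algorithm.
\end{abstract}

\section{Introduction}
A learner who trains a model on remotely stored data may wish to hide which data it uses. Mousavi, Maddah-Ali and Mirmohseni~\cite{MMM} observed that the main computations in support vector machines, regression and principal component analysis involve the samples only through their inner products. They proposed to retrieve these inner products privately in place of the samples, with the expectation that this saves communication when the samples are long.

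Their problem belongs to the study of private information retrieval (PIR). The capacity for one of several independent messages is found in~\cite{SJ}, and multi-message PIR (MPIR) is studied in~\cite{BU}. Dependent messages and nonlinear functions are considered in~\cite{CWJ,OLRK}, and a different privacy problem for inner products with quantized vectors in~\cite{DRBR}. The bounds for dependent messages are expressed through joint entropies, which are the main unknown in the case of inner products. In~\cite{MMM}, the $K$ files are uniform over a finite field, $K$ is fixed, and the length $L$ tends to infinity. The inner products are then shown to become independent, so that the MPIR converse applies in the limit. This leaves open how long the files must be, relative to their number, before anything is saved.

A second line of work asks whether a discrete matrix $W$ can be recovered from its Gram matrix $WW^\top$. For a random $K\times L$ sign matrix, this is possible when $L\le K-C$ for a constant $C$, because the column space then contains no further sign vectors~\cite{Odl,KKS}. Efficient algorithms are known for sign matrices with $L=O(\sqrt K)$~\cite{KT}, and for tall random Boolean matrices with sparse rows~\cite{CSTZ}. These results use the low rank of the Gram matrix, which is lost when $L>K$. At the other end, Fourier analysis gives local limit estimates when $L$ exceeds a large power of $K$~\cite{dLL}. In between, comparisons of the number of data sets with the number of values of their pairwise statistics have been used to assess the risk of releasing genomic data~\cite{Zhou}. Such a count can show that recovery is impossible, but not that it is possible.

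In this paper, we show that the count gives the right answer. For i.i.d.\ integer data on a finite alphabet, we determine the entropy of the Gram matrix to first order for all lengths. It equals the smaller of two obvious upper bounds, which cross at a length of order $K\log K$. For uniform signs, we show that exact recovery has a sharp threshold at the same point. To our knowledge, uniqueness was not previously known even at $L=2K$. We then derive the consequences for private retrieval. The proofs have two main new ingredients. The first is an inequality that trades one more file for about $(\log K)/(4h)$ more columns at almost no cost in residual entropy. The second is a stability theorem, with a linear and dimension-free error, for correspondences of the Boolean cube that respect sums and differences.

Section~\ref{sec:motivation} motivates the model, and Section~\ref{sec:problem} defines it. Section~\ref{sec:prelim} collects two known tools. The results are in Section~\ref{sec:main}, and Section~\ref{sec:proof} contains their proofs.

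\section{Background and Motivation}\label{sec:motivation}
Three considerations lead to the question studied here.

1. \emph{Quantized data}: A learning algorithm needs the numerical values of the inner products. To compute them in a finite field, one quantizes the data to integers and takes a prime field so large that no reduction occurs. The entries then occupy a very small part of the field. We therefore keep the retrieval problem of~\cite{MMM}, but replace uniform field elements by integers from a fixed alphabet.

2. \emph{Communication}: If each entry has entropy $h$, the data can be described with $KLh$ bits. Each of the roughly $K^2/2$ inner products fluctuates on the scale $\sqrt L$, so all of them can be described with about $\frac14K^2\log L$ bits. Dependence among the inner products could make them much cheaper than both descriptions.

A natural lower bound reveals the files one at a time. Given $n$ files, their inner products with a new file form a coin-weighing problem~\cite{ER} and carry about $\min\{Lh,\frac n2\log L\}$ bits. At the length where the two upper bounds meet, the sum of these terms over $n$ is only three quarters of their common value. To close the gap, one must use the uncertainty that remains in the earlier files when only their inner products are known.

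3. \emph{Leakage}: Over the reals, $W$ and $WO$ have the same Gram matrix for every orthogonal matrix $O$. A data owner may therefore hope that inner products conceal the data. For quantized data, however, $WO$ must again have its entries in the alphabet. The question is whether any such alternative exists apart from the trivial ones.

\section{Problem Statement}\label{sec:problem}
Logarithms are in base two, $h_2$ is the binary entropy function, and $[1:n]=\{1,\dots,n\}$. Fix a finitely supported distribution $\mu$ on $\Z$ with entropy $h>0$. Let $W$ be a $K\times L$ matrix whose entries are independent with law $\mu$. Its rows are the files, and its columns are denoted by $v_1,\dots,v_L$. The inner products of the files are the entries of
\begin{align}
G=WW^\top=\sum_{\ell=1}^Lv_\ell v_\ell^\top .
\end{align}
For a set $\mathcal S$ of unordered pairs of indices, possibly equal, $G_{\mathcal S}$ denotes the corresponding entries.

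Each of $N$ non-colluding servers stores $W$. A user wants $G_{\mathcal P}$, where $\mathcal P$ can be any set of $P$ pairs. It sends queries $Q_1,\dots,Q_N$, which are jointly independent of $W$. Server $n$ returns an answer $A_n$, which is a function of $Q_n$ and $W$. There are two requirements.

{\bf (i) Correctness:} $H(G_{\mathcal P}\mid A_{1:N},Q_{1:N})=0$.

{\bf (ii) Privacy:} For each $n$, the law of $Q_n$ does not depend on $\mathcal P$.

The download is $\sum_nH(A_n\mid Q_n)$, and $D^*$ denotes its infimum over all schemes.

For reconstruction, we take $\mu$ uniform on $\{\pm1\}$. If $\Pi$ is a signed permutation matrix, then $W\Pi$ has the same Gram matrix as $W$. We say that $W$ is \emph{identifiable} if every $W'\in\{\pm1\}^{K\times L}$ with $W'W'^\top=WW^\top$ has this form.

We write $\dist$ for the Hamming distance between vectors or matrices. The weight of a vector is its number of nonzero entries. An event holds with high probability (w.h.p.) if its probability tends to one. Implied constants may depend on $\mu$ and on parameters that are declared fixed.

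\section{Preliminary}\label{sec:prelim}
The first tool is the standard PIR converse~\cite{SJ,BU}, in the form for dependent messages~\cite{CWJ}.

\begin{lemma}\label{lem:pir}
Order the pairs in any way. Let $H_i$ be the joint entropy of the first $iP$ inner products, or of all of them if there are fewer. Then $D^*\ge\sum_{i\ge0}N^{-i}(H_{i+1}-H_i)$.
\end{lemma}
\begin{proof}
By privacy, $D(\mathcal S)=\sum_nH(A_n\mid Q_n,G_{\mathcal S})$ does not depend on the demand. For the demand $\mathcal P$, correctness gives
\begin{align*}
D(\mathcal S)&\ge H(A_{1:N}\mid Q_{1:N},G_{\mathcal S})
=H(G_{\mathcal P}\mid G_{\mathcal S})+H(A_{1:N}\mid Q_{1:N},G_{\mathcal S\cup\mathcal P})\\
&\ge H(G_{\mathcal P}\mid G_{\mathcal S})+D(\mathcal S\cup\mathcal P)/N .
\end{align*}
Iterate this along the ordering, starting from $\mathcal S=\emptyset$.
\end{proof}

The second tool is an inequality of Hal\'asz type~\cite{Hal}. For the proof by H\"older's inequality, see~\cite{FJZ}.

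\begin{lemma}\label{lem:halasz}
Let $\Delta$ be an $s\times L$ integer matrix whose columns contain $g\ge1$ disjoint bases of $\mathbb R^s$, and let $x\sim\mu^L$. Then $\Pr\{\Delta x=y\}\le(C/\sqrt g)^s$ for every $y$, where $C$ depends only on $\mu$.
\end{lemma}
\begin{proof}
Let $\hat\mu$ be the Fourier transform of $\mu$ on $\mathbb T=\mathbb R/\Z$. If $a\ne a'$ are atoms of $\mu$, then $|\hat\mu(\theta)|^2\le1-c\sin^2(\pi(a-a')\theta)$ for some $c>0$. Hence $\int_{\mathbb T}|\hat\mu|^g\le C/\sqrt g$.

By Fourier inversion, the probability is at most $\int_{\mathbb T^s}\prod_\ell|\hat\mu(\langle\theta,\Delta_\ell\rangle)|\,d\theta$, where $\Delta_\ell$ are the columns. Discard the columns outside the bases, and apply H\"older's inequality with one factor for each basis. A nonsingular integer matrix preserves the Haar measure of $\mathbb T^s$, so the resulting bound is $(\int_{\mathbb T}|\hat\mu|^g)^s$.
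\end{proof}

For signs, we also use Erd\H os's inequality~\cite{Erd} in the following form. A real vector of weight $w\ge1$ is orthogonal to a uniform sign vector with probability at most $\min\{1/2,w^{-1/2}\}$.

\section{Main Results}\label{sec:main}
Let
\begin{align}
L^*=\frac{K\log K}{4h}.
\end{align}

\begin{theorem}\label{thm:entropy}
Fix a finitely supported distribution $\mu$ on $\Z$ with entropy $h>0$. As $K\to\infty$, uniformly in $L\ge2$,
\begin{align}
H(G)=(1+o(1))\min\Big\{KLh,\ \frac{K^2}{4}\log L\Big\}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $W$ be uniform on $\{\pm1\}^{K\times L}$, and fix $\epsilon\in(0,1)$. As $K\to\infty$,
\begin{align}
\Pr\{W\text{ is identifiable}\}\to
\begin{cases}1&\text{if }L\le(1-\epsilon)\frac14K\log K,\\
0&\text{if }L\ge(1+\epsilon)\frac14K\log K.\end{cases}
\end{align}
\end{theorem}

Theorem~\ref{thm:exact} also holds for uniform $\{0,1\}$ entries, with column permutations as the only ambiguity. To see this, replace each entry $w$ by $1-2w$, append a row of ones, and give the columns random signs. The result is a uniform $(K+1)\times L$ sign matrix, and the two Gram matrices determine each other.

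\begin{corollary}\label{cor:column}
Let $\mu$ be as in Theorem~\ref{thm:entropy}, and fix $\epsilon\in(0,1)$. As $K\to\infty$, the ratio $I(v_1;G)/H(v_1)$ tends to $1$ if $L\le(1-\epsilon)L^*$, and to $0$ if $L\ge(1+\epsilon)L^*$.
\end{corollary}

\begin{corollary}\label{cor:pir}
Let $\mu$ be as in Theorem~\ref{thm:entropy}. Put $b=\frac12\log L$ and $M=\min\{K^2/2,\ KLh/b\}$. As $K,L\to\infty$, uniformly in $N$ and $P$,
\begin{align}\label{eq:pir}
b\sum_{i\ge0}\frac{\min\{P,(M-iP)_+\}}{N^i}-o(bM)\ \le\ D^*\ \le\ (1+o(1))\,bM .
\end{align}
In particular, $D^*=(1+o(1))\,bM$ if $N=1$ or $P\ge M$.
\end{corollary}

The sum in \eqref{eq:pir} is the MPIR converse for $M$ independent messages. When $N=1$ or $P\ge M$, inner products save a constant fraction of the download if $L\ge(1+\epsilon)L^*$, and only a vanishing fraction if $L\le L^*$. We do not determine $D^*$ for $N\ge2$ and $P<M$. We also do not prove exact reconstruction beyond uniform binary data.

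\section{Proof}\label{sec:proof}
We start with two properties of random linear measurements. The first is a list-decoding bound that tolerates noise depending on the measurement matrix. Its proof adapts an argument of Zyablov and Pinsker~\cite{ZP}.

\begin{lemma}\label{lem:list}
Fix $\eta>0$ and a finite set $\mathcal A\subset\Z$. Let $V$ be an $n\times L$ matrix with i.i.d.\ entries of law $\mu$, let $\mathcal R\subset\Z^n$, and let $L\to\infty$.
\begin{enumerate}
\item Suppose that $\mathcal X\subseteq\mathcal A^L$ and $\log|\mathcal X|+\log|\mathcal R|\le(1-\eta)\frac n2\log L$. Then w.h.p., for every $y\in\Z^n$, at most $2^{o(L)}$ vectors $x\in\mathcal X$ satisfy $y-Vx\in\mathcal R$.
\item Suppose that $z\sim\mu^L$ and $Lh+\log|\mathcal R|\le(1-\eta)\frac n2\log L$. If $Y$ is any random vector with $Y-Vz\in\mathcal R$ w.h.p., then $H(z\mid V,Y)=o(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
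Put $s=\lceil2/\eta\rceil$ and $w=\lceil L/\log L\rceil$. Consider a real affine subspace of dimension less than $s$. The number of vectors of $\mathcal A^L$ within Hamming distance $w$ of it is at most
\begin{align}\label{eq:near}
\binom Lw|\mathcal A|^{w+s}=2^{o(L)}.
\end{align}
Indeed, once $w$ exceptional positions are chosen, the other entries are determined by fewer than $s$ of them.

Suppose that some $y$ has more solutions than \eqref{eq:near}. Choose solutions $x_0,\dots,x_s$ in turn, each at distance more than $w$ from the affine span of the previous ones. Let $\Delta$ have rows $x_i-x_0$, $i\in[1:s]$. Every nontrivial combination of these rows has weight more than $w$. Thus $\Delta$ has rank $s$ after any $w$ columns are deleted, and its columns contain $g=\lfloor w/s\rfloor$ disjoint bases. Moreover, $V(x_i-x_0)=r_0-r_i$ for some $r_0,\dots,r_s\in\mathcal R$.

Apply Lemma~\ref{lem:halasz} to each row of $V$. The probability that such $x_i$ and $r_i$ exist is at most
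\begin{align*}
(|\mathcal X||\mathcal R|)^{s+1}(C/\sqrt g)^{sn}\le L^{\frac n2[(s+1)(1-\eta)-s+o(1)]}=o(1).
\end{align*}
This proves the first part.

For the second part, use the first with $\eta/2$ and a typical set $\mathcal X$ of size $2^{Lh+o(L)}$. Outside an event of probability $o(1)$, the vector $z$ lies in a list of size $2^{o(L)}$ determined by $(V,Y)$. Since $z$ takes $2^{O(L)}$ values, the claim follows.
\end{proof}

The second property says that a random measurement of a partly unknown vector keeps a proportional share of its entropy. The proof is a collision estimate, as in the leftover hash lemma~\cite{ILL}.

\begin{lemma}\label{lem:hash}
Let $u,y\sim\mu^k$, and let $T$ be a discrete random variable such that $y$ is independent of $(u,T)$. As $k\to\infty$, uniformly in $T$,
\begin{align}
H(\langle u,y\rangle\mid y,T)\ge\Big(\frac{H(u\mid T)}{kh}-o(1)\Big)\frac{\log k}2 .
\end{align}
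\end{lemma}
\begin{proof}
Let $\iota=-\log\Pr(u\mid T)$ and $\iota_0=-\log\mu^k(u)$. Then $\Ex(\iota-\iota_0)_+\le\Ex\,2^{\iota-\iota_0}\le1$ and $\Ex|\iota_0-kh|=O(\sqrt k)$. Fix $\gamma>0$, and let $\Omega$ be the event $\iota>\gamma k$. We obtain
\begin{align}\label{eq:omega}
H(u\mid T)=\Ex\,\iota\le\gamma k+kh\Pr(\Omega)+O(\sqrt k).
\end{align}

Choose $\delta>0$ so that Hamming balls of radius $\delta k$ in the support of $\mu^k$ have at most $2^{\gamma k/2}$ points. Take a value $\tau$ with $\Pr(\Omega\mid T=\tau)\ge1/k$, and condition on $T=\tau$ and $\Omega$. Every atom of $u$ then has mass at most $k2^{-\gamma k}$. For an independent copy $u'$ under this conditional law, Lemma~\ref{lem:halasz} with $s=1$ gives
\begin{align*}
\Pr\{\langle u-u',y\rangle=0\}\le k2^{-\gamma k/2}+C/\sqrt{\delta k}.
\end{align*}
Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, the conditional entropy of $\langle u,y\rangle$ given $y$ is therefore at least $\frac12\log k-O_\gamma(1)$. Averaging over $\tau$,
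\begin{align*}
H(\langle u,y\rangle\mid y,T)\ge\big(\Pr(\Omega)-1/k\big)\big(\tfrac12\log k-O_\gamma(1)\big).
\end{align*}
Combine this with \eqref{eq:omega}, and let $\gamma\to0$.
\end{proof}

For a system of $n$ files of length $L$, define
\begin{align}
E(n,L)=H(W\mid G)=nLh-H(G),\qquad e(n,L)=H(v_1\mid G).
\end{align}
Revealing a column and subtracting its contribution from $G$ leaves a system of length $L-1$. Therefore
\begin{align}\label{eq:convex}
E(n,L)-E(n,L-1)=e(n,L),\qquad 0\le e(n,L)\le e(n,L+1)\le nh .
\end{align}
In particular, $E(n,\cdot)$ is nondecreasing and convex, with $E(n,0)=0$. The next lemma compares the effect of a new file with the effect of a new column.

\begin{lemma}\label{lem:key}
Fix $\alpha,\nu\in(0,1)$, and let $k=\lceil\sqrt K\rceil$. Uniformly for $\alpha K\le n\le K$ and $K\le L\le\nu n(\log K)/(4h)$,
\begin{align}\label{eq:key}
E(n+1,L)\le E(n,L)-\frac{\log K}{4h}\,e(n,L-k)+o(K\log K).
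\end{align}
\end{lemma}
\begin{proof}
Let $W$ and $G$ refer to the first $n$ files, let $x\sim\mu^L$ be the new file, and put $Z=Wx$. The new Gram matrix contains $G$ and $Z$, so
\begin{align}\label{eq:step}
E(n,L)-E(n+1,L)\ge H(Z\mid G)-Lh .
\end{align}
Split off the first $k$ columns. Write $W=[U\ V]$ and $x=(y,z)$, so that $Z=Uy+Vz$.

Let $(W^*,z^*)$ be a conditionally independent copy of $(W,z)$ given $(G,Vz)$, chosen so that $y$ is independent of $(W,z,W^*,z^*)$. Such copies are a standard device for entropic sumset inequalities~\cite{Tao}. Write $W^*=[U^*\ V^*]$. Then $W^*$ has Gram matrix $G$, and $V^*z^*=Vz$. Hence
\begin{align}
H(Z\mid G)&\ge H(Z\mid W^*,y)\nonumber\\
&=H(Vz\mid W^*,y)+H(Uy\mid Vz,W^*,y)-H(Vz\mid Z,W^*,y)\nonumber\\
&\ge H(V^*z^*\mid W^*)+H(Uy\mid G,Vz,y)-H(z^*\mid V^*,Z).\label{eq:three}
\end{align}
In the middle term we used the conditional independence. We now estimate the three terms.

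Let $\bar\mu$ be the mean of $\mu$. Let $\mathcal R$ consist of the vectors of $\Z^n$ whose entries are within $\sqrt k\log K$ of $k\bar\mu^2$. By Hoeffding's inequality, $Z-V^*z^*=Uy\in\mathcal R$ w.h.p. Also, for large $K$,
\begin{align*}
(L-k)h+\log|\mathcal R|\le(\nu+1+o(1))\frac n4\log K\le\Big(1-\frac{1-\nu}4\Big)\frac n2\log(L-k).
\end{align*}
The second part of Lemma~\ref{lem:list} gives $H(z^*\mid V^*,Z)=o(L)$. Applied with the set $\{0\}$, it gives $H(z^*\mid V^*,V^*z^*)=o(L)$. As $z^*$ is independent of $W^*$, the first term of \eqref{eq:three} is $Lh-o(L)$.

For the middle term, let $u_1,\dots,u_n$ be the rows of $U$, and put $T_i=(G,Vz,u_1,\dots,u_{i-1})$. The chain rule and Lemma~\ref{lem:hash} give
\begin{align*}
H(Uy\mid G,Vz,y)\ge\sum_{i=1}^nH(\langle u_i,y\rangle\mid y,T_i)\ge\frac{\log k}{2kh}H(U\mid G,Vz)-o(K\log K).
\end{align*}
By \eqref{eq:convex}, $H(U\mid G)=E(n,L)-E(n,L-k)\ge k\,e(n,L-k)$. Further conditioning on $Vz$ costs at most $H(Vz)=O(K\log K)$, which is negligible after multiplication by $(\log k)/k$. Since $\log k\ge\frac12\log K$, the middle term is at least $\frac{\log K}{4h}e(n,L-k)-o(K\log K)$. Substituting into \eqref{eq:three} and \eqref{eq:step} proves the lemma.
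\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}
\emph{Upper bound:} We have $H(G)\le H(W)=KLh$. Each entry of $G$ is an integer with variance $O(L)$, so
\begin{align}\label{eq:entry}
H(G_{ij})\le\tfrac12\log L+O(1).
\end{align}
This gives $H(G)\le(1+o(1))\frac14K^2\log L$ for $L\ge K$. For $2\le L<K$ and large $K$, the minimum in the theorem is $KLh$.

\emph{Lower bound:} We first prove that
\begin{align}\label{eq:critical}
E(K,\lceil L^*\rceil)=o(K^2\log K).
\end{align}
Fix $\alpha,\nu\in(0,1)$, and put $r=\lfloor\nu(\log K)/(4h)\rfloor$. For $\alpha K\le n<K$ and $0\le j<K$, let $L=(n+1)r+j$. When $K$ is large, Lemma~\ref{lem:key} applies with $(1+\nu)/2$ in place of $\nu$. By \eqref{eq:convex}, $E(n,L)\le E(n,L-r)+r\,e(n,L)$. Thus
\begin{align*}
E(n+1,(n+1)r+j)\le E(n,nr+j)+r\,[e(n,L)-e(n,L-k)]+o(K\log K).
\end{align*}
The sum of the bracket over $j$ telescopes and is at most $kKh$. So the averages $\bar E_n=\frac1K\sum_jE(n,nr+j)$ satisfy
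\begin{align*}
\bar E_{n+1}\le\bar E_n+rkh+o(K\log K)=\bar E_n+o(K\log K).
\end{align*}
At $n=\lceil\alpha K\rceil$, the bound $E(n,L)\le nLh$ gives $\bar E_n\le\alpha K^2\log K$. Hence
\begin{align*}
E(K,Kr)\le\bar E_K\le(\alpha+o(1))K^2\log K .
\end{align*}
Increasing the length from $Kr$ to $\lceil L^*\rceil$ adds at most $(1-\nu+o(1))\frac14K^2\log K$. Letting $\alpha\to0$ and $\nu\to1$ proves \eqref{eq:critical}. There are now three cases.

\textbf{Case 1}: $L\le L^*$. By convexity, $E(K,L)/L$ is nondecreasing in $L$. So \eqref{eq:critical} gives $E(K,L)=o(KL)$, that is, $H(G)=(1-o(1))KLh$.

\textbf{Case 2}: $L^*<L\le K\log^2K$. Adding an independent summand cannot decrease entropy, so $H(G)$ is nondecreasing in $L$. By \eqref{eq:critical}, $H(G)\ge(1-o(1))\frac14K^2\log K$. In this range, $\log L=(1+o(1))\log K$.

\textbf{Case 3}: $L>K\log^2K$. Denote the files by $x_1,\dots,x_K$. For $i<j$, let $T$ consist of the files $x_m$ with $m<j$ and $m\ne i$, together with the inner products $\langle x_m,x_j\rangle$ for $m<i$. Then $x_i$ is independent of $(x_j,T)$, and
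\begin{align*}
H(x_j\mid T)\ge Lh-O(K\log L)=(1-o(1))Lh .
\end{align*}
Lemma~\ref{lem:hash} gives $H(G_{ij}\mid x_i,T)\ge(\frac12-o(1))\log L$. Order the off-diagonal entries first by $j$ and then by $i$. All entries before $G_{ij}$ are determined by $(x_i,T)$, so the chain rule completes the proof.\hfill$\square$

\subsection{Proof of Corollaries~\ref{cor:column} and~\ref{cor:pir}}
We have $H(v_1)=Kh$ and $I(v_1;G)=Kh-e(K,L)$. If $L\le(1-\epsilon)L^*$, then \eqref{eq:convex} and \eqref{eq:critical} give $e(K,L)\le E(K,\lceil L^*\rceil)/(\epsilon L^*)=o(K)$.

On the other side, $Kh-e(K,L)$ is the increase of $H(G)$ from length $L-1$ to length $L$, and it is nonincreasing in $L$. By Theorem~\ref{thm:entropy}, the total increase from $\lceil L^*\rceil$ to $\lceil(1+\epsilon)L^*\rceil$ is $o(KL^*)$. So $I(v_1;G)=o(K)$ for $L\ge(1+\epsilon)L^*$. This proves Corollary~\ref{cor:column}. We turn to Corollary~\ref{cor:pir}.

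\emph{Achievability:} The user asks one server for all of $G$. The download is $H(G)=(1+o(1))bM$.

\emph{Converse:} For $N=1$, Lemma~\ref{lem:pir} gives $D^*\ge H(G)$. Let $N\ge2$, and fix $\epsilon\in(0,1)$. We construct a set $\mathcal S$ with
\begin{align}\label{eq:basis}
|\mathcal S|\le(1+2\epsilon)M,\qquad H(G_{\mathcal S})\ge(1-o(1))bM .
\end{align}
Put $n=\lfloor2Lh/b\rfloor$, which tends to infinity. If $K\le n$, take all pairs and use Theorem~\ref{thm:entropy}.

If $K>n$, take all pairs among the first $n$ files, and pair each later file with the first $n'=\lceil(1+\epsilon)n/2\rceil$ files. There are at most $Kn'\le(1+2\epsilon)M$ pairs. The first group has entropy $(1-o(1))nLh$ by Theorem~\ref{thm:entropy}. Given the first $n$ files, the groups belonging to the later files are independent. Each has conditional entropy $(1-o(1))Lh$ by Lemma~\ref{lem:list} with $\mathcal R=\{0\}$. This proves \eqref{eq:basis}.

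Place $\mathcal S$ first in the ordering. By \eqref{eq:entry} and \eqref{eq:basis}, $H_i\ge b\min\{iP,M\}-(2\epsilon+o(1))bM$ for every $i$. The bound in Lemma~\ref{lem:pir} equals the convex combination $\sum_{i\ge1}(N^{1-i}-N^{-i})H_i$. Letting $\epsilon\to0$ gives \eqref{eq:pir}.\hfill$\square$

\subsection{Rigidity of the Cube}
From now on, the entries are uniform signs. Theorem~\ref{thm:entropy} still allows $2^{o(KL)}$ matrices with the same Gram matrix, and we must exclude all nontrivial ones. Fix some rows $W_0$ of the data and the corresponding rows $W_0'$ of an alternative. Every other pair of corresponding rows satisfies $W_0x=W_0'x'$. This relation respects sums and differences. The next lemma shows that a relation of this kind must be close to a signed permutation if it covers a large part of the cube.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $C_0$ with the following property. Let $(X,X')$ be a random pair in $\{\pm1\}^L\times\{\pm1\}^L$, with independent copies $(X_1,X_1')$ and $(X_2,X_2')$. Suppose that $\kappa\ge0$ and that, for both choices of sign,
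\begin{align}
H(X)\ge L-\kappa,\qquad H(X_1\pm X_2\mid X_1'\pm X_2')\le\kappa .
\end{align}
Then there is a signed permutation $\Pi$ with $\Ex\dist(X',X\Pi)\le C_0\kappa$.
\end{lemma}

A related question, for orthogonal maps that preserve a polynomial fraction of the cube, is studied in~\cite{AN}. Step 2 below uses Marton's coupling~\cite{Mar}. Step 3 uses the Fourier analysis of the linearity test~\cite{BCHKS}, and is close in spirit to Farah's stability theorem for Boolean algebras~\cite{Far}.

\begin{proof}
All implied constants in this proof are absolute. Write $\xi=(X,X')\in\{\pm1\}^{2L}$, and let $\xi_1,\xi_2,\xi_3$ be independent copies. Conditioning the hypothesis on $\xi_2$ gives $H(X\mid X')\le\kappa$. The sum and the difference of two i.i.d.\ signs each have entropy at most $3/2$. Consequently,
\begin{align}\label{eq:basic}
|H(\xi)-L|\le\kappa,\qquad H(X')\ge L-2\kappa,\qquad H(\xi_1\pm\xi_2)\le\tfrac32L+\kappa .
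\end{align}

For $T\subseteq[1:2L]$, define
\begin{align*}
\lambda(T)=H(\xi_T)+H(\xi_{T^c})-H(\xi).
\end{align*}
This function is nonnegative, submodular and invariant under complementation. It vanishes at $\emptyset$, and it changes by at most one when an element is added. Since $T_1\sd T_2=(T_1\cup T_2)\cap(T_1\cap T_2)^c$,
\begin{align}\label{eq:norm}
\lambda(T_1\sd T_2)\le\lambda(T_1\cup T_2)+\lambda(T_1\cap T_2)\le\lambda(T_1)+\lambda(T_2).
\end{align}
Write $T=(A,B)$, where $A,B\subseteq[1:L]$ index coordinates of $X$ and $X'$, respectively. We have $H(X_A)\ge|A|-\kappa$ and $H(X'_{B^c})\ge L-|B|-2\kappa$. Using these bounds, and those for the complementary sets, we get
\begin{align}\label{eq:size}
\big||A|-|B|\big|\le\lambda(A,B)+4\kappa .
\end{align}

\textbf{Step 1}: \emph{A random set with small $\lambda$.} Let $F=(D,D')$ be the set of coordinates where $\xi_1$ and $\xi_2$ differ. It is equivalent to the coordinatewise product $\xi_1\xi_2$, so $H(F)\ge H(\xi)$. The sum and the difference of $\xi_1$ and $\xi_2$ each determine $F$, and together they determine $(\xi_1,\xi_2)$. Submodularity of entropy and \eqref{eq:basic} give
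\begin{align*}
H(F)\le3L+2\kappa-2H(\xi)\le L+4\kappa,\qquad H(\xi_1\mid F)=2H(\xi)-H(F)\ge L-6\kappa .
\end{align*}
It follows that $I(\xi_3;\xi_3\xi_1\mid F)\le H(\xi_3\xi_1)-H(\xi_1\mid F)\le10\kappa$.

Let $T$ be $F$ or $F^c$. The pair $(F,(\xi_1)_T)$ is equivalent to $\xi_1-\xi_2$ or $\xi_1+\xi_2$, respectively. Hence $H((\xi_1)_T\mid F)\le L/2+2\kappa$, and
\begin{align*}
H((\xi_3)_T\mid F)\le H((\xi_3\xi_1)_T\mid F)\le H((\xi_1)_T\mid F)+I(\xi_3;\xi_3\xi_1\mid F)\le L/2+12\kappa .
\end{align*}
Add the bounds for $F$ and $F^c$. Since $\xi_3$ is independent of $F$, we obtain
\begin{align}\label{eq:cut}
\Ex\,\lambda(D,D')\le25\kappa .
\end{align}

\textbf{Step 2}: \emph{Every set has a partner.} Let $\Lambda(A)=\min_B\lambda(A,B)$ and $m=\max_A\Lambda(A)$. We show that $m=O(\kappa)$. The function $\Lambda$ is submodular and subadditive under $\sd$. It vanishes at $\emptyset$ and $[1:L]$, and changes by at most one when an element is added. Every fixed set is the symmetric difference of two uniformly distributed sets, so $m\le2\Ex\Lambda(A)$ for uniform $A$.

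For each $A$, list the elements of $[1:L]$ with those of $A$ first. Let $w_i^A$ be the increment of $\Lambda$ when $i$ is added in this order. By submodularity,
\begin{align*}
\sum_{i\in S}w_i^A\le\Lambda(S)\quad\text{for all }S,\text{ with equality for }S=A .
\end{align*}
The increments lie in $[-1,1]$ and sum to zero, and the positive ones sum to at most $m$. Thus $\sum_i(w_i^A)^2\le2m$.

Let $p_i$ be the conditional probability that $i\in D$, given $D\cap[1:i-1]$. We have $H(D)\ge H(X)\ge L-\kappa$ and $1-h_2(p)\ge(2p-1)^2/2$. Hence $\sum_i\Ex(2p_i-1)^2\le2\kappa$.

Couple $D$ with a uniform set $A$ by means of independent uniform variables $\omega_i\in[0,1]$. Put $i\in A$ if $\omega_i\le1/2$, and $i\in D$ if $\omega_i\le p_i$. Given $A$ and $\omega_1,\dots,\omega_{i-1}$, the probability that $i\in A\sd D$ is at most $|2p_i-1|$. By \eqref{eq:cut} and the Cauchy--Schwarz inequality,
\begin{align*}
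\frac m2\le\Ex\Lambda(A)\le\Ex\Lambda(D)+\Ex\sum_{i\in A\sd D}|w_i^A|\le25\kappa+\sqrt{2m}\sqrt{2\kappa}.
\end{align*}
Therefore $m=O(\kappa)$.

\textbf{Step 3}: \emph{The partners come from a permutation.} For each $A$, choose $B(A)$ with $\lambda(A,B(A))\le m$. By \eqref{eq:norm} and \eqref{eq:size}, for all $A_1$ and $A_2$,
\begin{align}
|B(A_1)\sd B(A_2)|&=|A_1\sd A_2|+O(\kappa),\label{eq:isom}\\
|B(A_1)\sd B(A_2)\sd B(A_1\sd A_2)|&=O(\kappa).\label{eq:linear}
\end{align}
Let $f_j(A)=-1$ if $j\in B(A)$, and $f_j(A)=1$ otherwise. Expand $f_j(A)=\sum_S\hat f_j(S)(-1)^{|S\cap A|}$.

Take $A_1$ uniform, and obtain $A_2$ by changing the membership of each element independently with probability $(1-\tau)/2$. Averaging \eqref{eq:isom} gives
\begin{align*}
\sum_j\sum_S\tau^{|S|}\hat f_j(S)^2=\tau L+O(\kappa).
\end{align*}
The choice $\tau=0$ shows that $\sum_j\hat f_j(\emptyset)^2=O(\kappa)$. The choice $\tau=1/2$, together with Parseval's identity, then shows that $\sum_j\sum_{|S|\ge2}\hat f_j(S)^2=O(\kappa)$.

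Averaging \eqref{eq:linear} over independent uniform sets gives $\sum_j\sum_S\hat f_j(S)^3=L-O(\kappa)$. The terms with $|S|\ne1$ contribute $O(\kappa)$. Let $\pi(j)$ be an index $i$ that maximizes $\hat f_j(\{i\})$, and let $c_j$ be the maximum. Then $\sum_j(c_j)_+\ge L-O(\kappa)$. So, for uniform $A$,
\begin{align*}
\Ex|B(A)\sd\pi^{-1}(A)|=\sum_j\frac{1-c_j}2\le\sum_j\big(1-(c_j)_+\big)=O(\kappa).
\end{align*}
Thus $\Ex\lambda(A,\pi^{-1}(A))=O(\kappa)$. Taking preimages commutes with $\sd$, so \eqref{eq:norm} gives
\begin{align}\label{eq:all}
\lambda(A,\pi^{-1}(A))=O(\kappa)\quad\text{for every }A .
\end{align}
Apply \eqref{eq:all} and \eqref{eq:size} to the complement of the image of $\pi$. This complement has $O(\kappa)$ elements. We can therefore make $\pi$ a permutation by changing $O(\kappa)$ of its values, and \eqref{eq:all} remains true.

\textbf{Step 4}: \emph{The signs.} By \eqref{eq:size}, \eqref{eq:norm}, \eqref{eq:cut} and \eqref{eq:all},
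\begin{align*}
\Ex|D'\sd\pi^{-1}(D)|\le\Ex\lambda(D,D')+\Ex\lambda(D,\pi^{-1}(D))+4\kappa=O(\kappa).
\end{align*}
Define the random sign vector $\sigma$ by $\sigma_j=X'_jX_{\pi(j)}$, where the subscripts now denote coordinates. The copies of $\sigma$ computed from $\xi_1$ and $\xi_2$ differ exactly on $D'\sd\pi^{-1}(D)$. So some fixed sign vector is at expected distance $O(\kappa)$ from $\sigma$. This vector and $\pi$ define $\Pi$.
\end{proof}

We next turn Lemma~\ref{lem:rigid} into a probability bound. Call a sign matrix $W_0$ with $L$ columns \emph{$(a,\kappa)$-good} if the following holds for every sign matrix $W_0'$ of the same size, every vector $z$, and each choice of sign. As $(x_1,x_1')$ and $(x_2,x_2')$ range over pairs of sign vectors with
\begin{align*}
W_0x_i=W_0'x_i',\qquad\dist(x_i,x_i')\le a\quad(i=1,2),\qquad x_1'\pm x_2'=z,
\end{align*}
the vector $x_1\pm x_2$ takes at most $2^\kappa$ values.

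All these values have the same image $W_0'z$ under $W_0$, and all are within distance $2a$ of $z$. This gives two sufficient conditions.
\begin{enumerate}
\item[(G1)] If every fibre of $W_0$ on $\{0,\pm2\}^L$ has at most $2^\kappa$ points, then $W_0$ is $(L,\kappa)$-good.
\item[(G2)] If the kernel of $W_0$ contains no nonzero vector of $\{0,\pm1,\pm2\}^L$ of weight at most $4a$, then $W_0$ is $(a,0)$-good.
\end{enumerate}

\begin{lemma}\label{lem:transfer}
Split the rows of a uniform sign matrix $W$ into fixed parts $W_0$ and $W_1$, where $W_1$ has $t\ge1$ rows. To each value of $W_0$, assign a list of at most $2^\beta$ matrices. Consider the event that $W_0$ is $(a,\kappa)$-good and that some sign matrix $W'$, with the same Gram matrix as $W$, satisfies the following:
\begin{enumerate}
\item $W_0'$ is in the list of $W_0$;
\item corresponding rows of $W_1$ and $W_1'$ are within distance $a$;
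\item $\dist(W_1',W_1\Pi)>\theta t$ for every signed permutation $\Pi$.
\end{enumerate}
This event has probability at most $2^{\beta+t(\kappa-\theta/C_0)}$.
\end{lemma}
\begin{proof}
Suppose that the probability is $2^{-\zeta}>0$. Draw $W$ uniformly from the event, and choose a witness $W'$ as a function of $W$. With $T=(W_0,W_0')$, we have
\begin{align*}
H(W_1\mid T)\ge H(W)-H(W_0)-H(W_0'\mid W_0)\ge tL-\zeta-\beta .
\end{align*}
Let $(X,X')$ be a pair of corresponding rows of $W_1$ and $W_1'$, with an independent uniform row index. Then $H(X\mid T)\ge L-(\zeta+\beta)/t$.

The Gram matrices agree, so $W_0X=W_0'X'$. Since $W_0$ is good, Lemma~\ref{lem:rigid} applies to the law of $(X,X')$ given $T=\tau$, with parameter $\kappa+L-H(X\mid T=\tau)$. Under this law, the expected distance from $X'$ to $X\Pi$ exceeds $\theta$ for every $\Pi$. Averaging over $\tau$ gives $\theta\le C_0(\kappa+(\zeta+\beta)/t)$, which is the claim.
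\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
If some columns of $W$ form a matrix that is not identifiable, then $W$ is not identifiable either. Indeed, an alternative for those columns can be completed by the remaining columns of $W$. So it suffices to treat one length on each side of the threshold.

\emph{Above the threshold:} Let $L=\lceil(1+\epsilon)L^*\rceil$. W.h.p., all off-diagonal entries of $G$ are at most $\sqrt L\log K$ in absolute value. There are at most $2^{(1+o(1))KL^*}$ such Gram matrices. Each comes from at most $(2L)^L=2^{o(KL)}$ identifiable matrices. These form a vanishing fraction of all $2^{KL}$ sign matrices.

\emph{Below the threshold:} For the rest of the proof, let $L=\lfloor(1-\epsilon)L^*\rfloor$. We first show that every alternative is close to a trivial one.

\begin{lemma}\label{lem:global}
W.h.p., for every sign matrix $W'$ with the same Gram matrix as $W$, there is a signed permutation $\Pi$ with $\dist(W',W\Pi)=o(KL)$. The bound is uniform in $W'$.
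\end{lemma}
\begin{proof}
Fix an integer $p$ with $2/p<\min\{\epsilon/2,\,0.1\}$. Divide the rows into blocks $J_1,\dots,J_p$ of nearly equal size. For $r\in[2:p]$, let $W_1$ consist of the $t$ rows in $J_1\cup J_r$, and let $W_0$ consist of the other $n$ rows. For large $K$, we have $n\ge0.9K$ and $L\le\frac14n\log n$.

Given its Gram matrix, $W_0$ is uniform on the set of sign matrices with that Gram matrix. The expected logarithm of the size of this set is $E(n,L)$, which is $o(KL)$ by Theorem~\ref{thm:entropy}. By Markov's inequality, the set has size at most $2^\beta$ w.h.p., for some $\beta=o(KL)$. Use it as the list of $W_0$ when this holds, and use the empty list otherwise.

Next, $L\log3\le0.4K\log K\le0.9\cdot\frac n2\log L$. Apply Lemma~\ref{lem:list} with $\mathcal X=\{0,\pm2\}^L$ and $\mathcal R=\{0\}$. By (G1), $W_0$ is $(L,\kappa)$-good w.h.p., for some $\kappa=o(L)$.

Now use Lemma~\ref{lem:transfer} with $\theta=C_0(\kappa+\beta/t+1)=o(L)$. Its bound is $2^{-t}$. So w.h.p., for every $W'$ and every $r$, there is a signed permutation $\Pi_r$ such that $W'$ and $W\Pi_r$ differ in $o(KL)$ entries on $J_1\cup J_r$.

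In particular, $W\Pi_r$ and $W\Pi_2$ differ in $o(KL)$ entries on $J_1$. By Hoeffding's inequality, the restrictions to $J_1$ of the $2L$ vectors $\pm v_\ell$ are w.h.p.\ at mutual distance at least $|J_1|/4$. Thus $\Pi_r$ and $\Pi_2$ differ in $o(L)$ columns, and $\Pi_2$ works on all blocks.
\end{proof}

For an integer $a\ge1$, put $\rho_a=a/L$ and $n_a=\lceil K\rho_a^{1/3}\rceil$. For each $a\le L$, fix a partition of the rows into \emph{$a$-blocks}, with sizes between $n_a$ and $2n_a$.

\begin{lemma}\label{lem:detect}
There is a constant $\delta\in(0,10^{-3})$ such that both of the following hold w.h.p.
\begin{enumerate}
\item Every nonzero $u\in\{0,\pm1\}^L$ is orthogonal to fewer than $90\%$ of the rows of $W$.
\item For every $a\le\delta L$, every nonzero $u\in\{0,\pm1,\pm2\}^L$ of weight at most $4a$ is orthogonal to fewer than $90\%$ of the rows in each $a$-block.
\end{enumerate}
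\end{lemma}
\begin{proof}
By Erd\H os's inequality, a vector of weight $w$ is orthogonal to at least $0.9n$ of $n$ given rows with probability at most
\begin{align}\label{eq:orth}
2^{h_2(0.1)n}\min\{1/2,w^{-1/2}\}^{0.9n}\le\min\{2^{-0.4n},\ 2^nw^{-0.45n}\}.
\end{align}

For the first claim, there are $2^{o(K)}$ vectors of weight at most $K/\log^2K$, and the first bound in \eqref{eq:orth} suffices for them. There are at most $3^L\le2^{0.4K\log K}$ other vectors. Each has probability at most $2^{-(0.45-o(1))K\log K}$.

For the second claim, consider a block of size $n\ge n_a$, and note that $n_a\ge K^{0.6}$ for large $K$. There are $2^{O(\sqrt K\log K)}=2^{o(n)}$ vectors of weight at most $\sqrt K$. Their total contribution is at most $2^{-0.3n}$. The number of other vectors is at most
\begin{align*}
(3/\rho_a)^{4a}\le2^{\rho_a\log(3/\rho_a)K\log K}\le2^{0.1n\log K},
\end{align*}
provided that $\delta$ is small. Each has probability at most $2^{-0.2n\log K}$. A union bound over the at most $KL$ choices of $a$ and the block completes the proof.
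\end{proof}

The last lemma shows that an alternative which is close to $W$ is even closer to a signed column permutation of $W$.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_1$ such that, for every fixed $\eta\in(0,0.1]$, the following holds w.h.p. Let $a\le\delta L$ be any positive integer, and let $I$ be any set of at least $(1-\eta)K$ rows. Let $W'$ be any sign matrix with the same Gram matrix as $W$ that differs from $W$ in at most $a$ entries of each row in $I$. Then there are a set $I_0\subseteq I$ with $|I_0|\le2n_a$ and a signed permutation $\Pi$ such that $W'$ and $W\Pi$ differ in at most
\begin{align}\label{eq:local}
C_1K\big(a\rho_a^{1/4}+h_2(\eta)\big)
\end{align}
entries on $I\setminus I_0$.
\end{lemma}
\begin{proof}
Fix $a$ and $I$. Some $a$-block has at least $90\%$ of its rows in $I$. Fix such a block, and let $I_0$ be its intersection with $I$. Let $W_0$ and $W_1$ consist of the rows in $I_0$ and $I\setminus I_0$, respectively. On the event of Lemma~\ref{lem:detect}, condition (G2) shows that $W_0$ is $(a,0)$-good.

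Let the list of $W_0$ contain all sign matrices within distance $a$ of it in each row. Its size is at most $2^\beta$, where
\begin{align*}
\beta=2n_aa\log(3/\rho_a)=O(Ka\rho_a^{1/4}).
\end{align*}
Apply Lemma~\ref{lem:transfer} to the rows in $I$, with $\theta t=C_0(\beta+2h_2(\eta)K)$. This quantity is at most \eqref{eq:local} for a suitable $C_1$, and the probability bound is $2^{-2h_2(\eta)K}$. There are at most $L\,2^{h_2(\eta)K}$ pairs $(a,I)$, so a union bound proves the lemma.
\end{proof}

We can now finish the proof of the theorem. Fix $\eta\in(0,0.1]$ with $C_1h_2(\eta)\le0.01$. Assume the conclusions of Lemmas~\ref{lem:global}--\ref{lem:local}, and let $W'$ have the same Gram matrix as $W$. At any time we may replace $W'$ by a signed column permutation of it.

By Lemma~\ref{lem:global} and Markov's inequality, we may assume that all but $o(K)$ rows of $W'$ are within distance $a_0$ of the corresponding rows of $W$. Here $a_0$ is a power of two with $\log K\le a_0=o(L)$.

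Suppose that the rows in a set $I$, with $|I|\ge(1-\eta)K$, have distance at most $a$. Apply Lemma~\ref{lem:local}, and replace $W'$ by $W'\Pi^{-1}$. The rows in $I$ now have distance at most $a/2$, with at most
\begin{align*}
2n_a+2C_1K\big(\rho_a^{1/4}+1/a\big)
\end{align*}
exceptions. Discard these exceptions. Repeat this step for $a=a_0,a_0/2,\dots$, as long as $a>\log K$. The losses are bounded by geometric series, and their total is
\begin{align*}
O\big(K(a_0/L)^{1/4}+K/\log K\big)=o(K).
\end{align*}
Thus the condition $|I|\ge(1-\eta)K$ holds at every step.

We end with $K-o(K)$ rows at distance at most $a$, where $1\le a\le\log K$. Then $a\rho_a^{1/4}=o(1)$ and $n_a=o(K)$. One more application of Lemma~\ref{lem:local} leaves at most $(0.01+o(1))K$ differing entries on a set of $K-o(K)$ rows. So at least $90\%$ of the rows of $W'$ and $W$ agree exactly.

Finally, let $x$ and $x'$ be any pair of corresponding rows. Since the Gram matrices agree, the vector $(x-x')/2\in\{0,\pm1\}^L$ is orthogonal to every common row. It is zero by the first part of Lemma~\ref{lem:detect}. Hence $W'=W$ after the signed permutations that we applied, and $W$ is identifiable.\hfill$\square$

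\end{document}
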